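\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{\Large\bf Optimal moment bounds for order statistics from nonnegative
iid samples via Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Papadatos found the best upper bound, in terms of the population mean, for the
moment of order $\alpha$ of the $k$th order statistic from $n$ independent,
identically distributed, nonnegative random variables, where $2\leq k\leq n-1$
and $1\leq\alpha<n+1-k$. We give a short, self-contained proof of this theorem,
including the uniqueness of the extremal population. One application of
Jensen's inequality bounds the moment by an average of its values at two-point
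populations. The same step applies to nonnegative continuous convex functions
of the whole ordered sample.
\end{abstract}

\section{Introduction}

Sharp bounds for expected order statistics in terms of the population mean and
variance go back to Moriguti (1953), Gumbel (1954) and Hartley and David
(1954). For nonnegative populations the mean alone suffices, and the
corresponding bounds were found by Papadatos (1997). Other moments were studied
in Papadatos (2021), whose main result (Theorem 2 there) gives the maximum of
$\E(X_{k:n})^\alpha$ for $2\leq k\leq n-1$ and $1\leq\alpha<n+1-k$, and shows
that exactly one population attains it. Here $X_{1:n}\leq\cdots\leq X_{n:n}$ are
the order statistics of $n$ independent, identically distributed (iid)
nonnegative random variables (rv's) with distribution function (df) $F$ and
given mean $\mu\in(0,\infty)$.

The original proof, which is the only one we have found in the literature,
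passes through the inequality
\begin{equation}\label{hlp}
\alpha\int_0^\infty t^{\alpha-1}(1-F(t))^\alpha\,dt
\leq\left(\int_0^\infty(1-F(t))\,dt\right)^\alpha .
\end{equation}
This is established there by induction over step functions, monotone
approximation and a quantile transformation. The proof can be shortened by
appealing to known results, since (\ref{hlp}) is a classical inequality of
Hardy, Littlewood and P\'olya (1929). It also follows by writing a function as
the integral of the indicators of its level sets and using Minkowski's integral
inequality, a device associated with Federer and Fleming (1960). More
generally, it is well known that best constants in many inequalities for
monotone functions are found by testing indicators; see Heinig and Maligranda
(1995), Barza, Persson and Stepanov (2001) and Bakhtigareeva and Goldman (2021).

Our aim is to show that no intermediate inequality of this kind is needed. We
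borrow the level-set decomposition from that literature, but weight the levels
by the density $(1-F)/\mu$. The order statistic then becomes an average, and
Jensen's inequality applies to it for each fixed sample, much as in the usual
convexity proof of Minkowski's inequality. What comes out is an average of the
very function whose maximum is the optimal constant, so the bound and the
extremal population are read off from a single line. The maximum itself is
located by inspecting a polynomial with positive coefficients.

Section 2 contains the complete proof. Section 3, which is not needed for it,
applies the same step to the minimum, to the moment of order $n+1-k$, and to
convex functions. The range $0<\alpha<1$ is the subject of a separate theorem in
Papadatos (2021), and we do not treat it.

\section{Moment bounds for the non-extreme order statistics}

Throughout this section, $n\geq3$, $k\in\{2,\ldots,n-1\}$, $m=n+1-k$ and
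$1\leq\alpha<m$. Since $X_{k:n}\leq t$ means that at least $k$ observations do
not exceed $t$, the df of $X_{k:n}$ is $G(F(t))$, where $G$ and its derivative
$g$ are the Beta df and density
\[
G(u)=\sum_{j=k}^n\binom nj u^j(1-u)^{n-j},\qquad
g(u)=m\binom n{k-1}u^{k-1}(1-u)^{n-k}.
\]
For $0\leq u<1$, let $P_u$ be the population with mass $u$ at $0$ and mass
$1-u$ at $\mu/(1-u)$; its mean is $\mu$. Under $P_u$, the rv $X_{k:n}$ equals
$\mu/(1-u)$ with probability $1-G(u)$ and vanishes otherwise, so that
\begin{equation}\label{two}
\E(X_{k:n})^\alpha=h(u)\,\mu^\alpha,\qquad\mbox{where}\quad
h(u)=\frac{1-G(u)}{(1-u)^\alpha}.
\end{equation}
We begin by finding the best of these populations.

\begin{lem}\label{lem1}
The equation
\begin{equation}\label{root}
\alpha(1-G(\rho))=(1-\rho)g(\rho)
\end{equation}
has exactly one root $\rho\in(0,1)$, and $h(u)<h(\rho)$ for every other
$u\in[0,1)$.
\end{lem}

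\begin{proof}
For $0<u<1$, division term by term gives
\[
r(u):=\frac{1-G(u)}{(1-u)g(u)}
=\frac1{m\binom n{k-1}}\sum_{j=0}^{k-1}\binom nj
\left(\frac{1-u}{u}\right)^{k-1-j}.
\]
As $k\geq2$, the function $r$ decreases strictly and continuously from $\infty$
to $1/m<1/\alpha$. Hence $\alpha r-1$ has a single zero $\rho$, where it
changes sign from positive to negative. So does
$h'(u)=(\alpha r(u)-1)g(u)/(1-u)^\alpha$.
\end{proof}

\begin{theo}[Papadatos 2021]\label{main}
Suppose that $X_1,\ldots,X_n$ are iid and nonnegative with mean
$\mu\in(0,\infty)$, that $2\leq k\leq n-1$, and that $1\leq\alpha<n+1-k$. With
$\rho$ the root of {\rm(\ref{root})},
\begin{equation}\label{bound}
\E(X_{k:n})^\alpha\leq\frac{1-G(\rho)}{(1-\rho)^\alpha}\,\mu^\alpha .
\end{equation}
Equality holds if and only if $\Pr(X_1=0)=\rho$ and
$\Pr(X_1=\mu/(1-\rho))=1-\rho$.
\end{theo}

\begin{proof}
Let $b=\sup\{t:F(t)<1\}\in(0,\infty]$. Then $w(t)=(1-F(t))/\mu$ is a positive
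probability density on $(0,b)$. For each real $y$ with $0\leq y\leq b$,
Jensen's inequality for this density gives
\begin{equation}\label{jensen}
y^\alpha=\left(\int_0^b\frac{I(y>t)}{w(t)}\,w(t)\,dt\right)^\alpha
\leq\int_0^b\frac{I(y>t)}{w(t)^\alpha}\,w(t)\,dt ,
\end{equation}
where $I$ denotes an indicator. Put $y=X_{k:n}$, which is at most $b$ almost
surely, and take expectations under the integral sign (the integrand is
nonnegative). Since $\Pr(X_{k:n}>t)=1-G(F(t))$, we obtain
\begin{equation}\label{avg}
\E(X_{k:n})^\alpha\leq\mu^\alpha\int_0^b h(F(t))\,w(t)\,dt
\leq\mu^\alpha h(\rho),
\end{equation}
the last step by Lemma \ref{lem1}. This is (\ref{bound}).

If equality holds, the same lemma forces $F(t)=\rho$ for almost all
$t\in(0,b)$, hence for all $t\in[0,b)$ by right-continuity. Then
$\mu=\int_0^b(1-F(t))\,dt=(1-\rho)b$, so $b=\mu/(1-\rho)$ and the population is
$P_\rho$. Conversely, $P_\rho$ gives equality by (\ref{two}).
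\end{proof}

\begin{rem}
Inequality (\ref{hlp}) was not used, but it is a by-product. Substitute for $y$
in (\ref{jensen}) an rv $Y$ with $\Pr(Y>t)=(1-F(t))^\alpha$. Taking expectations
gives $\E Y^\alpha\leq\mu^\alpha$, which is (\ref{hlp}).
\end{rem}

\begin{rem}
The statement of Lemma \ref{lem1} is Lemma 4 of Papadatos (2021), where it is
proved by differentiating the numerator of $h'$ once more and studying its
shape. The monotonicity of $r$, which replaces that step, is familiar in
reliability theory: it is the reason why $k$-out-of-$n$ systems with iid
components preserve an increasing failure rate (Esary and Proschan 1963). For
$\alpha=1$, a polynomial form of (\ref{root}) was given by Balakrishnan (1993).
\end{rem}

\section{The boundary cases and convex functions}

The first inequality in (\ref{avg}) did not use Lemma \ref{lem1}, and it holds
for all $k\in\{1,\ldots,n\}$ and $\alpha\geq1$. It therefore recovers, for iid
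samples, two further bounds of Papadatos (2021).

\begin{rem}
For the minimum, $h(u)=(1-u)^{n-\alpha}$. Hence
$\E(X_{1:n})^\alpha\leq\mu^\alpha$ for $1\leq\alpha\leq n$, with equality under
the degenerate population $P_0$.
\end{rem}

\begin{rem}
Let $2\leq k\leq n$ and $\alpha=m=n+1-k$. The number $1-G(u)$ is the
probability that at least $m$ out of $n$ independent events of probability
$1-u$ occur. The union bound over the subsets of size $m$ gives
$h(u)<\binom nm$ on $[0,1)$; it is strict because $m<n$ and all $n$ events
occur together with positive probability. Thus
$\E(X_{k:n})^m<\binom nm\mu^m$. By (\ref{two}) the constant cannot be lowered,
since
\[
h(u)=\sum_{j=0}^{k-1}\binom nj u^j(1-u)^{k-1-j}\to\binom n{k-1}=\binom nm
\quad\mbox{as } u\to1 .
\]
\end{rem}

The density $w$ depends on neither $k$ nor $\alpha$, so all the order
statistics can be averaged at once. For $j=0,\ldots,n$, let $e_j$ be the vector
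consisting of $j$ zeros followed by $n-j$ ones.

\begin{theo}\label{convex}
Suppose that $X_1,\ldots,X_n$ are iid and nonnegative with mean
$\mu\in(0,\infty)$, and that $\varphi:[0,\infty)^n\to[0,\infty)$ is continuous
and convex. Then
\[
\E\varphi(X_{1:n},\ldots,X_{n:n})\leq\sup_{0\leq u<1}H(u),\qquad
H(u)=\sum_{j=0}^n\binom nj u^j(1-u)^{n-j}
\varphi\Big(\frac{\mu e_j}{1-u}\Big),
\]
and this bound, which may be infinite, is best possible.
\end{theo}

\begin{proof}
Take $b$ and $w$ as before, and let $N(t)$ be the number of observations not
exceeding $t$. The $k$th coordinate of $e_{N(t)}$ is $I(X_{k:n}>t)$, so almost
surely
\[
(X_{1:n},\ldots,X_{n:n})=\int_0^b\frac{e_{N(t)}}{w(t)}\,w(t)\,dt .
\]
Apply Jensen's inequality and take expectations. Since $N(t)$ is binomial with
parameters $n$ and $F(t)$,
\[
\E\varphi(X_{1:n},\ldots,X_{n:n})\leq\int_0^b H(F(t))\,w(t)\,dt
\leq\sup_{0\leq u<1}H(u).
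\]
Under $P_u$ the left-hand side equals $H(u)$, so no smaller bound is valid.
\end{proof}

\begin{exam}
Let $1\leq k\leq n-2$, $1\leq\alpha<n-k$ and
$\varphi(x)=|x_{k+1}-x_k|^\alpha$. Only the term $j=k$ survives, and
$H(u)=\mu^\alpha\binom nk u^k(1-u)^{n-k-\alpha}$ is largest at
$u=k/(n-\alpha)$. The spacings therefore satisfy
\[
\E(X_{k+1:n}-X_{k:n})^\alpha\leq\binom nk
\frac{k^k(n-k-\alpha)^{n-k-\alpha}}{(n-\alpha)^{n-\alpha}}\,\mu^\alpha ,
\]
with equality under $P_{k/(n-\alpha)}$. Expected differences of order
statistics (the case $\alpha=1$) were treated in Papadatos (1997).
\end{exam}

\begin{thebibliography}{99}
\small

\bibitem{BG} Bakhtigareeva, E.G.; Goldman, M.L. (2021). Calculations of the
norms for monotone operators on the cones of functions with monotonicity
properties. arXiv:2101.07198.

\bibitem{Ba} Balakrishnan, N. (1993). A simple application of the
binomial-negative binomial relationship in the derivation of sharp bounds for
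moments of order statistics based on greatest convex minorants.
{\it Statist. Probab. Lett.} {\bf 18}, 301--305.

\bibitem{BPS} Barza, S.; Persson, L.-E.; Stepanov, V.D. (2001). On weighted
multidimensional embeddings for monotone functions. {\it Math. Scand.}
{\bf 88}, 303--319.

\bibitem{EP} Esary, J.D.; Proschan, F. (1963). Relationship between system
failure rate and component failure rates. {\it Technometrics} {\bf 5},
183--189.

\bibitem{FF} Federer, H.; Fleming, W.H. (1960). Normal and integral currents.
{\it Ann. of Math.} {\bf 72}, 458--520.

\bibitem{Gu} Gumbel, E.J. (1954). The maxima of the mean largest value and of
the range. {\it Ann. Math. Statist.} {\bf 25}, 76--84.

\bibitem{HLP} Hardy, G.H.; Littlewood, J.E.; P\'olya, G. (1929). Some simple
inequalities satisfied by convex functions. {\it Messenger Math.} {\bf 58},
145--152.

\bibitem{HD} Hartley, H.O.; David, H.A. (1954). Universal bounds for mean range
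and extreme observation. {\it Ann. Math. Statist.} {\bf 25}, 85--99.

\bibitem{HM} Heinig, H.; Maligranda, L. (1995). Weighted inequalities for
monotone and concave functions. {\it Studia Math.} {\bf 116}, 133--165.

\bibitem{Mo} Moriguti, S. (1953). A modification of Schwarz's inequality with
applications to distributions. {\it Ann. Math. Statist.} {\bf 24}, 107--113.

\bibitem{P97} Papadatos, N. (1997). Exact bounds for the expectations of order
statistics from non-negative populations. {\it Ann. Inst. Statist. Math.}
{\bf 49}, 727--736.

\bibitem{P21} Papadatos, N. (2021). Optimal moment inequalities for order
statistics from nonnegative random variables. {\it Probab. Engrg. Inform. Sci.}
{\bf 35}(2). Our references to its statements and proofs are to the 2018
preprint, arXiv:1806.05095.

\end{thebibliography}

\end{document}
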